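# Greibach Normal Form Can Require Nearly Quartic Size over Growing Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case exponent for converting context-free grammars, ordinary or stochastic, to Greibach normal form when the terminal alphabet may grow with the grammar. For all large $N$ there is a grammar of size at most $N$, over at most $N$ terminals, such that every equivalent grammar in Greibach normal form has at least $N^{4-o(1)}$ productions. The $O(N^4)$ conversion of Blum and Koch is therefore optimal up to a factor $N^{o(1)}$. The lower bound holds a) for finite languages whose strings have one fixed length; b) for right-hand sides of any length, each counted as a single production; c) with no requirement that parse trees be preserved; and d) for stochastic grammars, even if only the set of strings with positive probability has to be kept. The grammars are obtained by a probabilistic construction. The case of a fixed alphabet is not settled here.

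## 1 Introduction

Many algorithms for context-free grammars (CFGs) begin by rewriting the grammar into a normal form. The form best suited to left-to-right processing is that of Greibach (1965), in which every right-hand side begins with a terminal. Each step of a left-most derivation then emits one word. In a stochastic context-free grammar (SCFG) of this form, the probability of a prefix is a finite sum over partial derivations.

Stolcke (1994) computes prefix probabilities without any normal form. His extension of the parser of Earley (1970) sums the infinite series caused by left recursion and by unit productions using two precomputed matrices, $R_L$ and $R_U$. For a grammar in Greibach normal form (GNF), both matrices are the identity. One could therefore do without them by converting the grammar once and for all. The question is how large the converted grammar has to be.

The matrix method of Rosenkrantz (1967) turns a grammar of size $N$ in Chomsky normal form into a GNF grammar of size $O(N^3)$. For a general grammar, going through Chomsky normal form gives $O(N^6)$. Blum & Koch (1999) reduced this to $O(N^4)$. The best published lower bound known to us is the quadratic one of Kelemenová (1984).

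We close this gap in favor of the upper bound. Over an alphabet of at most $N$ terminals, there are grammars of size at most $N$ for which every equivalent GNF grammar has at least

$$N^4\big/\,2^{O(\sqrt{\log N\log\log N})}$$

productions. The bound applies to the smallest equivalent grammar, however it is found. The alphabet must grow for such a bound to hold, since size $O(|\Sigma|N^3)$ always suffices over an alphabet $\Sigma$.

The main obstacle is that a GNF grammar may invent its own nonterminals and constituents. In particular, it may spread the work of one expensive production over several cheaper ones, and an estimate that averages over productions need not detect the full cost. We use unit productions to define a relation whose verification cannot be shared in this way. Whenever a constituent boundary separates two related values, the nonterminal at that boundary and one of the values nearly determine the other. A combinatorial argument then finds a single production that accounts for four whole letters of the input.

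## 2 Overview

Section 3 reviews the quartic conversion, in a version that preserves string probabilities. Section 4 proves the lower bound. Section 5 gives two extensions, Section 6 relates the result to earlier work, and Section 7 concludes. Appendix A contains the existence proof on which the construction rests. Section 4 and Appendix A use no outside results.

**Notation** Capital letters $X,Y,\ldots$ denote grammar symbols, $a,b$ denote terminals, and $\epsilon$ is the empty string. The alphabet $\Sigma$ consists of the terminals that occur in the grammar. The letters of a string $w$ of length $l$ are $w_0,\ldots,w_{l-1}$. The *size* of a grammar is the sum of $1+|\lambda|$ over its productions $X\to\lambda$. Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm.

All SCFGs have positive rule probabilities and no useless nonterminals. They are *proper* (the rule probabilities for each nonterminal sum to one) and *consistent* (the string probabilities sum to one). Two CFGs are *equivalent* if they generate the same language. Two SCFGs are equivalent if they give every string the same probability.

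## 3 Greibach Normal Form

**Definition 1** A grammar is in *Greibach normal form* if every production has the form $X\to aY_1\ldots Y_k$, where $k\ge0$, $a$ is a terminal, and the $Y_i$ are nonterminals.

The following upper bound is essentially known. It combines the quartic bound of Blum & Koch (1999) with renormalization as in Abney *et al.* (1999). We give the construction, a left-corner transform (Rosenkrantz & Lewis 1970), because it shows the four factors that the lower bound must account for.

**Theorem 1** A CFG or SCFG of size $N$ that does not generate $\epsilon$ has an equivalent grammar of the same kind in GNF, of size $O(|\Sigma|N^3)=O(N^4)$.

*Proof.* We treat SCFGs. For CFGs, read the weights as Boolean values.

With a constant-factor increase in size, bring all productions into the forms $X\to YZ$, $X\to Y$, $X\to a$ and $X\to\epsilon$. Let $e_X$ be the probability that $X$ derives $\epsilon$. For each $X\to YZ$ of probability $p$, add $X\to Y$ with weight $pe_Z$ and $X\to Z$ with weight $pe_Y$. Delete null productions, productions of weight zero, and useless nonterminals. Here and below, the weights of duplicate productions are added. Every remaining nonterminal gives each nonempty string the same total weight as before.

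Let $U(X,Y)$ be the total weight of the chains of length-one productions from $X$ to the terminal or nonterminal $Y$, including the empty chain. This sum is finite, because appending one fixed tree for $Y$ to these chains gives distinct trees for $X$, of total weight at most one.

Introduce a start symbol $S'$, and nonterminals $[X/Y]$ for all nonterminals $X$ and all symbols $Y$. For every terminal $b$ and binary production $A\to BC$, use the weighted productions

$$
\begin{aligned}
S'&\to b\,[S/b] &&[1]\\
[X/Y]&\to b\,[C/b]\,[X/A] &&[U(B,Y)\,P(A\to BC)]\\
[X/Y]&\to\epsilon &&[U(X,Y)].
\end{aligned}
$$

We claim that $[X/a]$ gives a string $w$ the weight that $X$ gives $aw$. In a tree for $aw$, list the binary productions $A_i\to B_iC_i$, $1\le i\le k$, met on the way up from the left-most leaf. Let $p_i$ be their weights. The paths with a given list have total weight

$$U(B_1,a)\,p_1\,U(B_2,A_1)\cdots p_k\,U(X,A_k),$$

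or $U(X,a)$ if $k=0$. The string $w$ is the concatenation of the nonempty yields of $C_1,\ldots,C_k$. Starting from $[X/a]$ and repeatedly expanding the last nonterminal gives the same product, with each $C_i$ replaced by $b\,[C_i/b]$ and summed over $b$. The claim follows by induction on $|w|$.

The new null productions can be substituted away. Each other production has at most four variants, and all of them begin with a terminal.

Finally, delete productions of weight zero and useless nonterminals. Let $\zeta_X$ be the total weight of the trees for a remaining nonterminal $X$. It is positive, and it is finite because $X$ occurs in a context of positive weight and $\zeta_{S'}=1$. Multiply the weight of $X\to aY_1\ldots Y_k$ by $\zeta_{Y_1}\cdots\zeta_{Y_k}/\zeta_X$. The resulting grammar is proper. The new factors cancel within each complete tree, so it is consistent and equivalent to the original. There are $O(|\Sigma|N^3)$ productions, each of length at most three. ∎

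*Rationale.* A typical production records four things: the goal $X$, the symbol $Y$ just completed, the next production $A\to BC$, and the next word $b$. Unit productions are what allow the second and third to vary independently.

## 4 The Lower Bound

**Theorem 2** There is an absolute constant $l$ such that the following holds for all sufficiently large $N$. There is a CFG $G$ of size at most $N$, over at most $N$ terminals, such that

a) $G$ has no null productions and no recursion, and all its strings have length $l$;

b) every GNF grammar generating $L(G)$ has at least $N^4/2^{O(\sqrt{\log N\log\log N})}$ productions.

Moreover, $G$ can be made an SCFG, and (b) then applies to every equivalent SCFG in GNF.

Throughout the proof, $D\ge32$ is an integer and

$$m=D^D,\qquad V=\{0,\ldots,m-1\}^D,\qquad n=|V|=m^D.$$

The terminals will be elements of $V$. Any fixed power of $m$ is $n^{o(1)}$ as $D\to\infty$.

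### 4.1 Linked vectors

At least $n^2/2^D$ ordered pairs $(x,y)\in V^2$ agree modulo 2 in every coordinate. For these pairs, $\|x-y\|^2/4$ is a non-negative integer less than $Dm^2$. Let $\rho$ be its most frequent value.

**Definition 2**

a) A pair $(x,y)\in V^2$ is *tight* if $(x+y)/2\in V$ and $\|x-y\|^2=4\rho$.

b) A *move* is a triple $(j,r,r')$, where $r,r'\in V$ agree outside coordinate $j$. They may be equal.

c) The *route* from $z$ to $x$ consists of the moves $(j,r^j,r^{j-1})$ for $j=D,\ldots,1$, where
$$r^j=(z_1,\ldots,z_j,x_{j+1},\ldots,x_D).$$

d) Given a set of moves called *open*, write $z\leadsto x$ if $\|z-x\|^2=\rho$ and all moves on the route from $z$ to $x$ are open.

e) A pair $(x,y)$ is *linked* if $z\leadsto x$ and $z\leadsto y$ for some $z\in V$. A *linked rectangle* is a set $\mathcal X\times\mathcal Y\subseteq V^2$ all of whose pairs are linked.

By the choice of $\rho$, there are at least $n^2/(2^DDm^2)$ tight pairs.

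**Lemma 1** If $(x,y)$ is tight, $z\leadsto x$ and $z\leadsto y$, then $z=(x+y)/2$. Thus a tight pair is linked if and only if all moves on the two routes from its midpoint are open.

*Proof.* By the parallelogram law,

$$2\rho=\|z-x\|^2+\|z-y\|^2=2\rho+2\,\|z-(x+y)/2\|^2.$$

The midpoint itself is at squared distance $\rho$ from both $x$ and $y$. ∎

**Lemma 2** The open moves can be chosen so that

a) at least $n^2/m^3$ pairs are both tight and linked;

b) every linked rectangle $\mathcal X\times\mathcal Y$ contains at most $m^3(|\mathcal X|+|\mathcal Y|)$ tight pairs.

The proof is in Appendix A. We fix such a choice from now on. Part (b) is used in the following form.

**Lemma 3** Let $\mathcal X\times\mathcal Y$ be a linked rectangle. Each $x\in\mathcal X$ can be given a list of at most $2m^3$ elements of $\mathcal Y$, and each $y\in\mathcal Y$ a list of at most $2m^3$ elements of $\mathcal X$, so that for every tight pair $(x,y)$ in the rectangle, $x$ is on the list of $y$ or $y$ is on the list of $x$.

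*Proof.* Form the bipartite graph of tight pairs on disjoint copies of $\mathcal X$ and $\mathcal Y$. Subrectangles of a linked rectangle are linked. By Lemma 2(b), every nonempty induced subgraph therefore has a vertex of degree at most $2m^3$. Remove such vertices one at a time, and give each its remaining neighbors as its list. ∎

### 4.2 The language and its grammar

Let $T=6^{13}$ and $l=4T$. Divide the positions $0,\ldots,l-1$ into $T$ *blocks*, where block $i$ is $\{4i,\ldots,4i+3\}$. Block $T$ is another name for block 0.

**Definition 3** There are three kinds of *tests*. Each has a left and a right *input*.

a) Block $i$ has two *low tests*. Their inputs are the positions $4i,4i+1$ and the positions $4i+2,4i+3$, respectively.

b) Block $i$ has one *middle test*, whose inputs are its two low tests.

c) For $1\le i\le T-1$, *link* $i$ is the test whose inputs are the middle tests of blocks $i$ and $i+1$.

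The *scope* of a position is that position alone. The scope of a test is the union of the scopes of its inputs.

Thus the last block is joined to block 0, but block 0 is not joined to block 1. There are fewer than $l$ tests. To each test $g$ we attach two permutations $\pi_g,\pi'_g$ of $V$, chosen in Lemma 4.

**Definition 4** A *labeling* of $w\in V^l$ assigns a value $z_e\in V$ to every position and test $e$, subject to two conditions. Position $p$ has value $w_p$. A test $g$ with inputs $e,f$ satisfies

$$z_g\leadsto\pi_g(z_e)\qquad\text{and}\qquad z_g\leadsto\pi'_g(z_f).$$

We call $\pi_g(z_e)$ and $\pi'_g(z_f)$ the left and right *arguments* of $g$. The language $L$ consists of the strings that have a labeling. A string is *good* if it has a labeling in which the arguments of every test form a tight pair.

**Lemma 4**

a) A good string $w$ has just one labeling. If another string agrees with $w$ on the scope of $e$, then each of its labelings gives $e$ the same value as the labeling of $w$.

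b) If two good strings differ in exactly one position of the scope of $e$, they give $e$ different values.

c) The permutations can be chosen so that at least $m^{-3l}n^l$ strings are good.

*Proof.* For (a), work upward from the positions. If the inputs of a test have the same values as in the labeling that makes $w$ good, its arguments are tight, and Lemma 1 forces its value.

For (b), follow the path from the differing position up to $e$. At each test on this path, one argument differs between the two strings, and by (a) the other does not. Hence the midpoints differ.

For (c), choose the permutations independently and uniformly. Fix a string and process the tests from the bottom up. Assign each test the midpoint of its arguments, and stop if the arguments are not both tight and linked. When $g$ is reached, the values of its inputs do not depend on $\pi_g,\pi'_g$, so its pair of arguments is uniform on $V^2$. By Lemma 2(a), the test is passed with conditional probability at least $m^{-3}$. The expected fraction of good strings is therefore at least $m^{-3l}$. ∎

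We fix permutations as in (c).

**Lemma 5** $L$ has a grammar of size $O(m^4n)$ with no null productions and no recursion.

*Proof.* Define a layered graph with vertices $(j,r,c)$, where $0\le j\le D$, $r\in V$ and $0\le c\le\rho$. For each open move $(j,r,r')$, include the edges

$$(j,r,c)\longrightarrow\bigl(j-1,\ r',\ c+(r_j-r'_j)^2\bigr)$$

whose endpoints exist. Then $z\leadsto x$ if and only if there is a path from $(D,z,0)$ to $(0,x,\rho)$. The graph has at most $Dnm(\rho+1)\le m^4n$ edges.

Joining each test to its two inputs gives a tree, which we root and order as follows.

- The root is link $T-1$. Its children are the middle tests of blocks 0 and $T-1$, in that order.
- The children of the middle test of block $i$ are link $i-1$ (present only if $i\ge2$), followed by the two low tests of the block.
- For $i<T-1$, the only child of link $i$ is the middle test of block $i$.
- The children of a low test are its two positions.

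The leaves appear in the order $0,\ldots,l-1$. Each tree edge carries exactly one of the constraints in Definition 4.

Use a nonterminal $[e,z]$ for "$e$ has value $z$", and a nonterminal $\langle f,z\rangle$ for "the parent of $f$ has value $z$". The productions are

$$S\to[\text{root},z],\qquad [e,z]\to\langle f_1,z\rangle\ldots\langle f_k,z\rangle,\qquad [p,z]\to z,$$

where $e$ is a test with children $f_1,\ldots,f_k$ and $p$ is a position.

For each tree edge, with child $f$, add a separate copy of the layered graph with its edges written as unit productions. Reverse the copy if the parent is an input of $f$. Attach its two end layers to the symbols $\langle f,z\rangle$ and $[f,z']$ by $2n$ further unit productions, applying the relevant permutation at the input end. Then $\langle f,z\rangle$ derives $[f,z']$ exactly when $z,z'$ satisfy the constraint on that tree edge.

Complete derivations now correspond to labelings. The size bound follows because the tree has constant size. ∎

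### 4.3 Parse trees and splits

Let $H$ be any GNF grammar for $L$, and fix one parse tree in $H$ for each good string.

By a *node* of a parse tree we mean an application of a production. A node $v$ has a *span*, the interval of positions that it generates. The first position of the span is its *head*, and the spans of its children partition the rest. Each position is the head of exactly one node. The *shape* of a parse tree is the ordered tree on its $l$ nodes, without labels. The shape determines all spans, and there are at most $4^l$ shapes.

**Definition 5** Relative to a shape, a *split at $v$* is a tuple $(v,g,p,q)$ in which $g$ is a test, $p$ lies in the scope of its left input, $q$ lies in the scope of its right input, and exactly one of $p,q$ lies in the span of $v$. The scope of the split is the scope of $g$.

**Lemma 6** There is a set $W$ of at least $c\,m^{-3l}n^l$ good strings, where $c>0$ is an absolute constant, with the following properties.

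a) Their parse trees have the same shape.

b) Each split $(v,g,p,q)$ has a designated position $t\in\{p,q\}$, which it is said to *release*. Among the strings of $W$ with a given nonterminal at $v$ and given letters on the rest of the scope of $g$, at most $2m^3$ letters occur at $t$.

*Proof.* Let $W_0$ be the set of good strings with the most frequent shape, and consider a split $(v,g,p,q)$. Write $x(w),y(w)$ for the arguments of $g$ in a good string $w$. Partition $W_0$ into classes according to the nonterminal at $v$ and the letters on the scope of $g$ other than at $p$ and $q$. For one class, let $\mathcal X$ and $\mathcal Y$ be the sets of values taken by $x(w)$ and $y(w)$.

We claim that $\mathcal X\times\mathcal Y$ is a linked rectangle. Take $w,w'$ in the class. Their subtrees at $v$ have the same root nonterminal and the same span, so they can be exchanged. One of the two resulting strings, $w''$, takes position $p$ from $w$ and position $q$ from $w'$. By the definition of the class, $w''$ agrees with $w$ on the scope of the left input of $g$, and with $w'$ on the scope of the right input.

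Since $H$ generates $w''$, this string has a labeling. By Lemma 4(a), the arguments of $g$ in that labeling are $x(w)$ and $y(w')$. They are therefore linked, which proves the claim.

Apply Lemma 3 to each class. For $w\in W_0$ the pair $(x(w),y(w))$ is tight. Say that $w$ *selects* $p$ if $x(w)$ is on the list of $y(w)$, and that it selects $q$ otherwise.

Consider the strings that select $p$. The nonterminal at $v$ and the letters on the scope of $g$ other than at $p$ determine both the class and $y(w)$. This leaves at most $2m^3$ possibilities for $x(w)$. By Lemma 4(b), each of them allows at most one letter at $p$. The case of $q$ is symmetric.

There are at most $16l^2$ splits. Let $W$ be a largest subset of $W_0$ whose strings make the same selection at every split, and let each split release the selected position. By Lemma 4(c), we may take $c=4^{-l}2^{-16l^2}$. ∎

### 4.4 Rich nodes

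The production used at a node $u$ specifies the letter at the head of $u$, the nonterminal at $u$, and the nonterminals at its children. Through Lemma 6, it also constrains the letters released by splits at these nodes.

**Definition 6** A node $u$ is *rich* if there are three splits, each at $u$ or at a child of $u$, whose released positions $t_1,t_2,t_3$ satisfy the following.

a) No $t_i$ is the head of $u$.

b) For $i<j$, position $t_j$ lies outside the scope of the $i$th split.

Condition (b) implies that $t_1,t_2,t_3$ are distinct.

**Lemma 7** For every shape and every choice of released positions, some node is rich.

*Proof.* Suppose that no node is rich.

*A chain of large nodes.* Fix a node $u$ and color all positions except its head. Use one color for the outside of its span and one color for the span of each child. Call a link *broken* if more than one color occurs in its scope.

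Every block contains colored positions. A broken link therefore has differently colored positions $p,q$, one in each of its blocks. At least one of the two colors belongs to a child, so $p,q$ give a split at that child. Neither position is the head of $u$.

If five links were broken, the first, third and fifth would have disjoint scopes, and $u$ would be rich. So at most four links are broken.

Now suppose that the span of $u$ contains $k\ge36$ whole blocks. Discard the first, which is the only one that can contain the head or be block 0. The other $k-1$ blocks are joined in sequence by links, and the broken links divide them into at most five runs. One run has at least $(k-1)/5\ge k/6$ blocks. It has a single color, so it lies in the span of one child.

Starting at the root, we obtain nodes $u_0,\ldots,u_{12}$, each a child of the one before, such that the span of $u_j$ contains at least $6^{13-j}$ whole blocks. Their heads satisfy $h_0<h_1<\cdots<h_{12}$, so $h_j\ge j$. Let $b$ be the number of the block containing $h_{12}$. All these spans reach at least to block $b+5$. Call blocks $1,\ldots,b+1$ the *near region*.

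*The right end.* For $8\le j\le12$, let $p$ be the last position in the span of $u_j$, and let $i\ge b+5$ be its block. Let $q$ be the first position of block $i+1$. Then $q$ is outside the span. This holds also for $i=T-1$, where $q=0<h_j$. Hence link $i$ gives a split at $u_j$ whose scope avoids the near region, and in particular avoids $h_j$.

This split can serve as the third one in Definition 6. To reach a contradiction, it is enough to find, for one of $u_8,\ldots,u_{12}$, two splits with scopes in the near region that satisfy (a) and (b). Within the near region, a position belongs to the span of $u_j$ exactly when it is at least $h_j$.

*Case 1: $h=h_j$ is odd for some $9\le j\le12$.* The first split at $u_j$ uses the low test on positions $h-1,h$.

For the second, choose $p\in\{h-3,h-2\}$ different from $h_{j-1}$, and let $q=h+1$. Whether $h$ is 1 or 3 modulo 4, these positions lie in consecutive blocks of the near region. They give a split at $u_j$ on the link between those blocks. Neither $p$ nor $q$ is in the scope of the first split, and neither equals $h_{j-1}$ or $h_j$.

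If the first split releases $h-1$, then $u_j$ is rich. If it releases $h$, then the parent $u_{j-1}$ is rich.

*Case 2: $h_9,\ldots,h_{12}$ are all even.* For $9\le j\le12$, let $g_j$ be the test whose two inputs meet just before position $h_j$:

| $h_j \bmod 4$ | $g_j$ | scope of $g_j$ |
|---|---|---|
| 2 | a middle test | $h_j-2,\ldots,h_j+1$ |
| 0 | a link | $h_j-4,\ldots,h_j+3$ |

These scopes lie in the near region. Let $t_j$ be the position released by the split $(u_j,g_j,h_j-1,h_j+1)$. It is odd, so it differs from all four heads. For $9\le j\le11$, the node $u_j$ is therefore rich as soon as

$$t_j\notin\operatorname{scope}(g_{j+1})\qquad\text{or}\qquad t_{j+1}\notin\operatorname{scope}(g_j),$$

since we may take the two splits in either order.

If $h_{10}\equiv h_{11}\equiv2\pmod4$, the scopes of $g_{10}$ and $g_{11}$ are different blocks, and $u_{10}$ is rich.

Otherwise $h_j\equiv0\pmod4$ for $j=10$ or $j=11$. By the table, all positions in the scope of $g_{j+1}$ are at least $h_j$, and all positions in the scope of $g_{j-1}$ are less than $h_j$. If $t_j=h_j-1$, then $u_j$ is rich. If $t_j=h_j+1$, then $u_{j-1}$ is rich.

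Every case gives a contradiction. ∎

### 4.5 Counting productions

*Proof of Theorem 2.* Let $H$ have $s$ productions. Take $W$ from Lemma 6. Take a rich node $u$ from Lemma 7, with head $h$ and released positions $t_1,t_2,t_3$. A string of $W$ can be specified in three steps.

1. Give the production used at $u$. There are at most $s$ choices. This fixes $w_h$ and the nonterminals of the three splits.
2. Give the letters outside $\{h,t_1,t_2,t_3\}$. There are at most $n^{l-4}$ choices.
3. Give the letters at $t_1,t_2,t_3$, in that order. By Definition 6(b), all other letters in the relevant scope are known at each turn. By Lemma 6(b), there are at most $2m^3$ choices each time.

It follows that $c\,m^{-3l}n^l\le s\,n^{l-4}(2m^3)^3$, and hence

$$s\ \ge\ \frac c8\cdot\frac{n^4}{m^{3l+9}}.\tag{1}$$

By Lemma 5, $L$ has a grammar $G$ of size at most $Cm^4n$, for an absolute constant $C\ge1$. Given $N$, choose the largest $D$ with $Cm^4n\le N$. The quantity $\log(m^4n)=(D^2+4D)\log D$ grows by $O(D\log D)$ when $D$ increases by one. Therefore

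$$\log N=\log n+O(\log m),\qquad \log m=D\log D=O\bigl(\sqrt{\log N\log\log N}\bigr).$$

Together with (1), this proves (b). Part (a) follows from Lemma 5, and there are at most $n\le N$ terminals.

For the stochastic statement, remove the useless nonterminals from $G$ and give the productions of each nonterminal equal probabilities. The grammar is proper, and it is consistent because it has no recursion. Any equivalent SCFG generates the same language, so (b) applies to it. ∎

## 5 Extensions

### 5.1 Other rule formats

Some definitions of GNF allow terminals after the first symbol of a right-hand side. Theorem 2 covers this version too. Replace each such terminal $a$ by a new nonterminal that produces only $a$. This adds at most $n$ productions, which is negligible in (1).

Reversing all right-hand sides gives the same worst-case bound for the mirror-image form, in which every production ends with a terminal.

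### 5.2 Inexact conversions

The rule probabilities play no part in the lower bound. It therefore holds for any GNF SCFG that matches the string probabilities of $G$ within a finite factor in both directions.

The proof also allows strings to be lost. Suppose that $L(H)\subseteq L$ and that $H$ generates a fraction $\theta$ of the good strings. Starting Lemma 6 from those strings gives (1) with an extra factor $\theta$. For fixed $\delta>0$, such a grammar with at most $N^{4-\delta}$ productions thus generates at most a fraction $N^{-\delta+o(1)}$ of the good strings.

The good strings may have small total probability under $G$. We make no claim about approximation in total variation distance.

## 6 Discussion

### 6.1 Relation to probabilistic Earley parsing

Both of Stolcke's matrices appear in the proof of Theorem 1. For a binarized grammar without null productions, $U$ restricted to nonterminals is $R_U$. The normalizing constant of $[X/Y]$, for a nonterminal $Y$, is the left-corner sum $R_L(X,Y)$. Conversion to GNF thus writes the two matrices into the productions.

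Kept apart from the grammar, the matrices have $O(N^2)$ entries. Theorem 2 shows that removing the need for them by conversion to GNF can cost $N^{4-o(1)}$ productions over a large alphabet. This cost belongs to the normal form and not to the prefix problem. Indeed, Pasti *et al.* (2026) represent the prefix weights by an unrestricted grammar that is only a constant factor larger than the original.

### 6.2 Relation to reachability networks

A system of unit productions is a directed graph, and only its reachability relation affects the language. Blum (1983) proved an $\Omega(N^{3/2-\delta})$ lower bound, for every $\delta>0$, for removing such productions. Iván *et al.* (2014) obtained the same exponent for covering the reachability relation of a network by rectangles, and applied it to the removal of $\epsilon$-transitions from automata. Lemma 2 is a tool of this kind. Our argument needs its bound for every subrectangle, since that is what yields the lists of Lemma 3.

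The geometry of Section 4.1 is borrowed. Unique midpoints on spheres go back to Behrend (1946), and related constructions were used by Hesse (2003) and Alon *et al.* (2012). The closest precedent is Kosowski *et al.* (2019). Their layered graph changes one coordinate at a time, in mirrored order on the two sides of a midpoint, and they use it to bound hub labelings whose hubs are vertices of the graph.

Bernstein *et al.* (2025) proposed random edge deletion as an obstacle to shortcuts that introduce new vertices, and Bernstein *et al.* (2026) prove polynomial lower bounds for such shortcuts. Appendix A also uses random deletion, followed by an induction over the coordinates.

### 6.3 Limitations

The constants in Theorem 2 are very large, and we have not tried to reduce them. The open moves and the permutations are shown to exist but are not given explicitly.

The alphabet has size $N^{1-o(1)}$, as Theorem 1 shows it must. For a fixed alphabet the upper bound is $O(N^3)$, and we do not know whether that is optimal. The construction also permits ambiguity, so it leaves open whether unambiguous grammars can be converted more cheaply.

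## 7 Conclusions

When the alphabet may grow with the grammar, the worst-case size of Greibach normal form is $N^{4-o(1)}$, for ordinary and stochastic grammars that do not generate the empty string. The exponent of the Blum–Koch conversion therefore cannot be lowered, even by changing the constituent structure or by allowing long right-hand sides. This gives a quantitative reason for computing prefix probabilities directly on the grammar as written.

## A Appendix: Existence of the Open Moves

We prove Lemma 2. Open each move independently with probability $1/2$. Say that a tight pair $(x,y)$ *uses* the moves on the routes from its midpoint to $x$ and to $y$. There are at most $2D$ such moves. By Lemma 1, the pair is linked exactly when all of them are open.

Put $\kappa=3\log(2n)$. For $D\ge32$ we have $2\kappa\le D^3$ and $2D\,8^D\le m$.

**Many tight pairs are linked** Let $\tau\ge n^2/(2^DDm^2)$ be the number of tight pairs. The number of linked tight pairs is at most $\tau$, and its expectation is at least $4^{-D}\tau$. With probability at least $4^{-D}/2\ge1/(2n^2)$, it is therefore at least

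$$\frac{4^{-D}\tau}{2}\ \ge\ \frac{n^2}{2D\,8^Dm^2}\ \ge\ \frac{n^2}{m^3}.$$

This is property (a).

**Linked rectangles use few moves** Consider the following property.

(∗) The tight pairs of any linked rectangle $\mathcal X\times\mathcal Y$ together use at most $\kappa(|\mathcal X|+|\mathcal Y|)$ distinct moves.

Fix nonempty sets $\mathcal X,\mathcal Y$ with $|\mathcal X|+|\mathcal Y|=k$. The set of moves used by their tight pairs does not depend on the random choice. If it has more than $\kappa k$ members, the rectangle is linked with probability at most $2^{-\kappa k}$.

There are at most $(2n)^k$ such pairs of sets. Hence (∗) fails with probability at most

$$\sum_{k\ge2}(2n)^k\,2^{-\kappa k}=\sum_{k\ge2}(2n)^{-2k}<\frac1{2n^2}.$$

Some choice of open moves therefore satisfies both (a) and (∗). We fix it and derive (b).

**From moves to pairs** We prove the following by downward induction on $j$. Let $\mathcal X\times\mathcal Y$ be a linked rectangle in which the members of $\mathcal X$ agree with each other on their first $j$ coordinates, and likewise the members of $\mathcal Y$. Then the rectangle contains at most

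$$(2\kappa)^{D-j}\,(|\mathcal X|+|\mathcal Y|)$$

tight pairs.

For $j=D$ each set has at most one member, and the claim is clear. Assume the claim for some $j\ge1$, and take a linked rectangle in which the first $j-1$ coordinates are fixed on each side.

For $\alpha,\beta\in\{0,\ldots,m-1\}$, let $E_{\alpha\beta}$ be the set of its tight pairs with $x_j=\alpha$ and $y_j=\beta$. Let $\mathcal X_{\alpha\beta}$ and $\mathcal Y_{\alpha\beta}$ be the two projections of $E_{\alpha\beta}$. Their product is a linked rectangle with $j$ coordinates fixed on each side, so

$$|E_{\alpha\beta}|\le(2\kappa)^{D-j}\bigl(|\mathcal X_{\alpha\beta}|+|\mathcal Y_{\alpha\beta}|\bigr).\tag{2}$$

The midpoints of all tight pairs in $\mathcal X\times\mathcal Y$ share their first $j-1$ coordinates $z_1,\ldots,z_{j-1}$. If $x\in\mathcal X_{\alpha\beta}$, then some tight pair of the rectangle uses the move in coordinate $j$ from

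$$\Bigl(z_1,\ldots,z_{j-1},\tfrac{\alpha+\beta}2,x_{j+1},\ldots,x_D\Bigr)\quad\text{to}\quad\bigl(z_1,\ldots,z_{j-1},\alpha,x_{j+1},\ldots,x_D\bigr).$$

This move determines $\alpha$ and $\beta$. It also determines $x$, because the first $j-1$ coordinates of $x$ are fixed. Distinct triples $(\alpha,\beta,x)$ thus give distinct moves, and (∗) yields

$$\sum_{\alpha,\beta}|\mathcal X_{\alpha\beta}|\le\kappa(|\mathcal X|+|\mathcal Y|).$$

The routes to $y$ give the same bound for $\sum_{\alpha,\beta}|\mathcal Y_{\alpha\beta}|$. Summing (2) over $\alpha,\beta$ proves the claim for $j-1$.

At $j=0$ the claim covers every linked rectangle. Since $(2\kappa)^D\le D^{3D}=m^3$, property (b) follows. ∎
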